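# Linear Response Eigenvalues Bound the Low Excitation Energies of Stable Two-Level Systems with Semidefinite Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear response eigenvalues are computed as substitutes for the excitation energies of a many-body Hamiltonian. We compare the two for $n$ two-level systems coupled, through one observable per system, by a positive semidefinite matrix. We assume that the linear response problem is stable, with positive eigenvalues $\lambda_1\le\dots\le\lambda_n$. We prove that the $k$th exact excitation energy is at least $\min\{\lambda_k,\sqrt2\,\lambda_1\}$. The inequality has no error term and holds up to the stability threshold, with no condition on the range or the signs of individual couplings. It persists in external fields along the coupled observables and after harmonic modes are added. At zero field and for small self-interaction, we also prove a matching upper bound whose error is independent of $n$.

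**Mathematics Subject Classification.** Primary 15A42, 81Q10. Secondary 65F15, 82B10.

**Key words and phrases.** linear response, random phase approximation, excitation energy, spectral gap, interlacing, Brascamp–Lieb inequality.

## 1 Introduction

Our subject is the *linear response (LR) eigenvalue problem*

$$\begin{pmatrix}0&K\\ M&0\end{pmatrix}\begin{pmatrix}y\\ x\end{pmatrix}=\lambda\begin{pmatrix}y\\ x\end{pmatrix},\tag{1.1}$$

with real symmetric $n\times n$ matrices $K$ and $M$. It is called *stable* when both are positive definite. Its eigenvalues are then $\pm\lambda_i$ with $0<\lambda_1\le\dots\le\lambda_n$. Extending a principle of Thouless [16], Bai and Li [2] proved

$$\sum_{i=1}^k\lambda_i=\frac12\min_{U^{\rm T}V=I_k}\operatorname{trace}(U^{\rm T}KU+V^{\rm T}MV),\tag{1.2}$$

and showed that projection onto a pair of subspaces gives upper bounds for the $\lambda_i$.

These principles relate computed numbers to the $\lambda_i$. But (1.1) comes from the random phase approximation (RPA), and the quantities of real interest are the excitation energies of a Hamiltonian of exponentially large dimension. The principles do not say on which side of $\lambda_k$ the $k$th excitation energy lies. Nor do they exclude low excited states that (1.1) misses altogether.

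We address these questions for coupled two-level systems, also known as the transverse-field Ising model. Let $\Omega=\{-1,1\}^n$, and let $\sigma^i$ be $\sigma\in\Omega$ with its $i$th sign reversed. On $\mathbb R^\Omega$ define $(X_i\psi)(\sigma)=\sigma_i\psi(\sigma)$, $(Z_i\psi)(\sigma)=\psi(\sigma^i)$, and

$$\mathcal H=\frac12\sum_i\varepsilon_i(I-Z_i)-\frac14\sum_{i,j}J_{ij}X_iX_j-\sum_ib_iX_i,\tag{1.3}$$

where $\varepsilon_i>0$, $J$ is real symmetric, and $b\in\mathbb R^n$. Denote its eigenvalues by $E_0<E_1\le E_2\le\cdots$, counted with multiplicity. The *excitation energies* are $\omega_k=E_k-E_0$.

At $b=0$, the RPA replaces each two-level system by an oscillator: $X_i$ becomes $\sqrt2x_i$, and $I-Z_i$ becomes $x_i^2+y_i^2-1$. This leads to (1.1) with

$$M=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_n),\qquad K=M-J.\tag{1.4}$$

We use these matrices for every $b$, and we assume

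$$J\succeq0,\qquad K\succ0.\tag{1.5}$$

The diagonal of $J$ (the self-interaction) only adds a constant to $\mathcal H$. Thus $J\succeq0$ can always be arranged, at the price of lowering $K$.

Our results under (1.5) are the following.

1. The LR eigenvalues bound the low excitation energies from below (Theorem 3.1):
$$\omega_k\ge\min\{\lambda_k,\sqrt2\,\lambda_1\}.\tag{1.6}$$
In particular, the spectral gap is at least $\lambda_1$. For any $E\le\sqrt2\lambda_1$, there are no more excitation energies below $E$ than positive LR eigenvalues below $E$.

2. If $b=0$ and all the numbers $\eta_i=\varepsilon_i(K^{-1})_{ii}-1$ are at most $1$, then (Theorem 3.2)
$$\omega_k^2\le\lambda_k^2+\tfrac32\max_i\varepsilon_i^2\eta_i\qquad(1\le k\le n).\tag{1.7}$$
The error is a maximum over sites, not a sum. It follows that the bound $\omega_1\ge\lambda_1$ is sharp.

3. Inequality (1.6) remains true when harmonic modes are coupled linearly to the $X_i$, provided the enlarged LR problem is stable (Theorem 3.3). This covers multimode Dicke models with arbitrary coupling constants throughout their LR-stable regime.

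Earlier justifications of such approximations are typically asymptotic. Examples are Seiringer's theorem for the mean-field Bose gas [15] and the theorem of Manai and Warzel for mean-field spin systems [10]. Gaps independent of the system size are known for weak short-range perturbations [17] and for Hamiltonians with the Lee–Yang property [13]. For ferromagnetic anharmonic crystals, a mean-field stability condition excludes phase transitions [1]. For uniformly convex potentials, comparison with the harmonic oscillator goes back to Brascamp and Lieb [4], and Milman [12] treats all eigenvalues. A two-level system, however, behaves like a double well.

Closest to our setting is the recent work of Manai and Warzel [11]. They prove correlation bounds for transverse-field models with a semidefinite interaction matrix, and use them to exclude replica-symmetry breaking at strong transverse field. Our auxiliary Corollary 2.1 is a bound of that general kind, and we claim no novelty for it. For classical spins, spectral conditions on $J$ were used in [3, 9]. We know of no earlier eigenvalue-by-eigenvalue comparison such as (1.6).

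Several tools are borrowed. Convexity after a Gaussian (Hubbard–Stratonovich) transformation is the idea behind [3]. Lemma A.1 adapts an argument of Cordero-Erausquelin, Fradelizi and Maurey [6]. The covariance formula (A.3) refines the one-dimensional case of an inequality of Ding, Song and Sun [7]. Comparing energy-weighted moments is a standard sum-rule technique [5]. The trial vectors behind (1.7) are those of Rowe's equations-of-motion method [14]. The main new ingredients are Theorem 2.1, which controls the response to every function of $X_1,\dots,X_n$, and its use in counting eigenvalues.

Section 2 collects basic facts and states Theorem 2.1. Section 3 contains the bounds, and section 4 discusses their limits. Two longer proofs are in appendix A.

We set $\lambda_k=\infty$ for $k>n$. For $S\subseteq\{1,\dots,n\}$ we write $\varepsilon_S=\sum_{i\in S}\varepsilon_i$, $v_S=\prod_{i\in S}v_i$ and $\partial_S=\prod_{i\in S}\partial_i$. A function on $\Omega$ is identified with its multilinear extension to $[-1,1]^n$. Conditions (1.4) and (1.5) are in force unless we say otherwise.

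## 2 Basic theory and a decomposition of the ground state

### 2.1 Basic theory

By [2, Theorem 2.3], $K=Y\Lambda^2Y^{\rm T}$ and $M^{-1}=YY^{\rm T}$, where $Y$ is nonsingular and $\Lambda=\operatorname{diag}(\lambda_i)$. Hence $K-t^2M^{-1}$ is congruent to $\Lambda^2-t^2I$. This gives the following lemma.

**Lemma 2.1.** *If $0<t\le\lambda_k$ and $t$ is finite, then*
$$u^{\rm T}Ju\le\sum_i(\varepsilon_i-t^2/\varepsilon_i)u_i^2$$
*for all $u$ in a subspace of codimension at most $k-1$. In particular, $\lambda_1\le\min_i\varepsilon_i$.*

We also use the lower half of the interlacing theorem [2, Theorem 3.4].

**Lemma 2.2.** *Let $\mathcal K,\mathcal M$ be positive definite, and let $U^{\rm T}V=I_r$. For $k\le r$, the $k$th positive LR eigenvalue of $(\mathcal K,\mathcal M)$ is at most that of $(U^{\rm T}\mathcal KU,V^{\rm T}\mathcal MV)$.*

Each $\lambda_k$ is monotone in $K$ and in $M$, because $\lambda_k^2$ is the $k$th eigenvalue of both $M^{1/2}KM^{1/2}$ and $K^{1/2}MK^{1/2}$.

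By the Perron–Frobenius theorem, $E_0$ is simple and has a positive unit eigenvector $\psi$. Put $\mathcal L=\mathcal H-E_0$, and let $\mathcal L^+$ be its Moore–Penrose inverse. For $f:\Omega\to\mathbb R$ define the *energy* and the *static response*

$$\mathcal E(f)=(f\psi)^{\rm T}\mathcal L(f\psi),\qquad\chi(f)=(f\psi)^{\rm T}\mathcal L^+(f\psi).$$

Since $\mathcal L\psi=0$,

$$\mathcal E(f)=\sum_i\varepsilon_i\sum_\sigma\psi(\sigma)\psi(\sigma^i)\,(\partial_if(\sigma))^2.\tag{2.1}$$

### 2.2 A product decomposition

The next theorem writes $\psi^2$ as a mixture of product measures and bounds $\chi$ in terms of that mixture.

**Theorem 2.1.** *Suppose that $J\succ0$ and $0<\tau<\lambda_1$. Put*
$$\rho_i=\tau/\varepsilon_i,\qquad\gamma_i=\frac{1-\rho_i^2}{1+\rho_i^2}.$$
*There is a random vector $m\in[-1,1]^n$ with the following properties, in which $v_i=(1-m_i^2)^{1/2}$ and $z_i=v_i^{3/2}$.*

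1. *$\psi(\sigma)^2=\mathbb E\,p_m(\sigma)$, where $p_m(\sigma)=\prod_i\frac12(1+\sigma_im_i)$.*

2. *Let $q$ be $C^1$ in the open cube, and let $q$ and all $v_j\partial_jq$ extend continuously to the closed cube. Then*
$$\operatorname{Var}q(m)\le\sum_j(\rho_j^{-1}-1)\,\mathbb E(v_j\partial_jq)^2.\tag{2.2}$$

3. *For every $f:\Omega\to\mathbb R$,*
$$\chi(f)\le\sum_{|S|\ge2}\frac{\mathbb E(v_S\,\partial_Sf(m))^2}{\varepsilon_S}+\max_\xi\Psi_f(\xi).\tag{2.3}$$
*Here $\xi$ ranges over square-integrable $\mathbb R^n$-valued functions of $m$, and*
$$\Psi_f(\xi)=\sum_i\Big\{2\mathbb E[g_i\xi_i]-\varepsilon_i\mathbb E\xi_i^2+\varepsilon_i\gamma_i\operatorname{Var}(z_i\xi_i)\Big\}+u^{\rm T}Ju,\tag{2.4}$$
*with $g_i=z_i\,\partial_if(m)$ and $u_i=\mathbb E[z_i\xi_i]$.*

*Proof.* See appendix A. □

Lemma 2.1 with $k=1$ gives

$$J\preceq\operatorname{diag}\big(\varepsilon_i(1-\rho_i^2)\big).\tag{2.5}$$

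Since $\gamma_i\le1-\rho_i^2$ and $z_i\le1$, the quadratic part of $\Psi_f$ is at most $-\sum_i\varepsilon_i\rho_i^2\mathbb E\xi_i^2$, whatever the law of $m$. So the maximizer in (2.3) exists, is unique, and depends linearly on $f$.

**Lemma 2.3.** *With $m$ as in* Theorem 2.1,
$$\mathcal E(f)\ge\sum_i\varepsilon_i\,\mathbb E\big[v_i(\partial_if(m))^2\big]+\sum_{|S|\ge2}\varepsilon_S\,\mathbb E(v_S\,\partial_Sf(m))^2.\tag{2.6}$$

*Proof.* By the Cauchy–Schwarz inequality,
$$\psi(\sigma)\psi(\sigma^i)\ge\mathbb E\sqrt{p_m(\sigma)p_m(\sigma^i)}=\mathbb E\Big[\frac{v_i}2\prod_{j\ne i}\frac{1+\sigma_jm_j}2\Big].$$
Under $p_m$, the products $\prod_{j\in S}(\sigma_j-m_j)$ are orthogonal and have norms $v_S$. Expanding $\partial_if$ about $m$ in (2.1) therefore gives
$$\mathcal E(f)\ge\sum_i\varepsilon_i\,\mathbb E\Big[v_i\sum_{S\ni i}(v_{S\setminus\{i\}}\,\partial_Sf(m))^2\Big].$$
Use $v_i\ge v_i^2$ in the terms with $|S|\ge2$. □

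**Corollary 2.1.** *$\chi(a^{\rm T}\sigma)\le a^{\rm T}K^{-1}a$ for all $a\in\mathbb R^n$.*

*Proof.* Replacing $J$ by $J+sI$ does not change $\mathcal L$. Letting $s\downarrow0$, we may therefore assume $J\succ0$. For $f=a^{\rm T}\sigma$ the sum in (2.3) vanishes. Since $\mathbb E\xi_i^2\ge u_i^2+\operatorname{Var}(z_i\xi_i)$, we have $\Psi_f\le2a^{\rm T}u-u^{\rm T}Ku\le a^{\rm T}K^{-1}a$. □

## 3 Bounds on the excitation energies

### 3.1 Lower bounds

We compare (2.3) with (2.6) one site at a time, using the following inequality.

**Lemma 3.1.** *Let $0<r<1$ and $\gamma=(1-r)/(1+r)$. For square-integrable random variables $g,\xi$ and a random variable $z\in[0,1]$,*
$$2\mathbb E[g\xi]-\mathbb E\xi^2+\gamma\operatorname{Var}(z\xi)+(1-2r)(\mathbb E[z\xi])^2\le\frac12\operatorname{Var}g+\mathbb E\Big[g^2\Big(\frac1{2r}+\frac{1-z}{1+z}\Big)\Big].$$

*Proof.* Put $\kappa=r/(1+r)$, $u=\mathbb E[z\xi]$ and $c=\mathbb Eg$. Then $\gamma=1-2\kappa$ and $1-2r-\gamma=-2r\kappa$. Completing a square gives
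$$-2r\kappa u^2\le-2\kappa cu+\tfrac12(1-\kappa)c^2.$$
So the left-hand side minus $\frac12\mathbb E(g-c)^2$ is at most the expectation of
$$2g\xi-\xi^2+(1-2\kappa)z^2\xi^2-\tfrac12g^2+c(g-2\kappa z\xi)-\tfrac12\kappa c^2.$$
The last two terms add up to at most $(g-2\kappa z\xi)^2/(2\kappa)$. The whole expression is thus at most
$$2(1-z)g\xi-(1-z^2)\xi^2+\frac{g^2}{2r}\le g^2\Big(\frac{1-z}{1+z}+\frac1{2r}\Big).\qquad\square$$

**Theorem 3.1.** *Suppose that $J\succeq0$ and $K\succ0$. Then for every $b\in\mathbb R^n$,*
$$\omega_k\ge\min\{\lambda_k,\sqrt2\,\lambda_1\}\qquad\text{for }1\le k\le2^n-1.$$

*Proof.* As in Corollary 2.1, we may assume $J\succ0$. Fix $0<\mu<\min\{\lambda_k,\sqrt2\lambda_1\}$, and apply Theorem 2.1 with $\tau=\mu/\sqrt2$.

Let $\mathcal S$ be the $k$-dimensional space of those $f$ for which $f\psi$ lies in the span of orthonormal eigenvectors for $E_1,\dots,E_k$. Then
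$$0<\mathcal E(f)\le\omega_k^2\,\chi(f)\qquad\text{for }0\ne f\in\mathcal S.\tag{3.1}$$
The vector $u$ belonging to the maximizer of $\Psi_f$ depends linearly on $f$. By Lemma 2.1 with $t=\mu$, we can therefore choose $0\ne f\in\mathcal S$ for which this vector satisfies
$$u^{\rm T}Ju\le\sum_i\varepsilon_i(1-2\rho_i^2)u_i^2.$$
Apply Lemma 3.1 to $g_i$, $\varepsilon_i\xi_i$ and $z_i$, with $r=\rho_i^2$. This gives
$$\max\Psi_f\le\sum_i\frac1{\varepsilon_i}\Big\{\frac12\operatorname{Var}g_i+\mathbb E\Big[g_i^2\Big(\frac1{2\rho_i^2}+\frac{1-z_i}{1+z_i}\Big)\Big]\Big\}.\tag{3.2}$$
Because $\partial_if$ does not depend on $m_i$, we have $v_i\partial_ig_i=-\frac32m_iv_i^{1/2}\partial_if$. So (2.2) applies to $g_i$ and yields
$$\operatorname{Var}g_i\le\frac94(\rho_i^{-1}-1)\,\mathbb E\big[v_i(1-v_i^2)(\partial_if)^2\big]+\sum_{j\ne i}(\rho_j^{-1}-1)\,\mathbb E(v_iv_j\,\partial_i\partial_jf)^2.\tag{3.3}$$
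Insert (3.2) and (3.3) into (2.3), and collect terms by the order of the derivative.

*First order.* For $0\le v\le1$ and $z=v^{3/2}$,
$$\frac{z^2(1-z)}{1+z}\le\frac{z(1-z^2)}4\le\frac38v(1-v^2).$$
Here we used $(1+z)^2\ge4z$, $z\le v$ and $1-v^3\le\frac32(1-v^2)$. Hence the coefficient of $(\partial_if)^2$ is at most
$$\frac1{\varepsilon_i}\Big\{\frac{v_i^3}{2\rho_i^2}+v_i(1-v_i^2)\Big(\frac9{8\rho_i}-\frac34\Big)\Big\}\le\frac{v_i}{2\varepsilon_i\rho_i^2}=\frac{\varepsilon_iv_i}{\mu^2},$$
since $\frac98x-\frac34\le\frac12x^2$ for all real $x$.

*Second order.* All $\varepsilon_i$ exceed $\tau$. So for $S=\{i,j\}$ the coefficient of $(v_S\partial_Sf)^2$ is
$$\frac{\varepsilon_j-\tau}{2\varepsilon_i\tau}+\frac{\varepsilon_i-\tau}{2\varepsilon_j\tau}+\frac1{\varepsilon_S}\le\frac{\varepsilon_S-2\tau}{2\tau^2}+\frac1{2\tau}\le\frac{\varepsilon_S}{\mu^2}.$$

*Higher order.* For $|S|\ge3$ the coefficient is $1/\varepsilon_S\le\varepsilon_S/\mu^2$.

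Lemma 2.3 now gives $\mu^2\chi(f)\le\mathcal E(f)$. By (3.1), $\mu\le\omega_k$. □

**Corollary 3.1.**

1. *If* (1.5) *holds and $\lambda_k\le\sqrt2\lambda_1$, then*
$$\sum_{i=1}^k\omega_i\ge\frac12\min_{U^{\rm T}V=I_k}\operatorname{trace}(U^{\rm T}KU+V^{\rm T}MV).$$

2. *Let all $\varepsilon_i$ equal $\varepsilon$. Let $J$ be any real symmetric matrix, not necessarily semidefinite, whose largest and smallest eigenvalues differ by $s<\varepsilon$. Then $\omega_1\ge\sqrt{\varepsilon(\varepsilon-s)}$ for every $b$.*

*Proof.* Item 1 follows from (1.2). For item 2, subtract from $J$ its smallest eigenvalue times $I$. □

**Remark 3.1.** Some truncation in (1.6) is unavoidable, because (1.1) does not list double excitations. For $J=0$, $b=0$ and $M=\operatorname{diag}(1,1,3)$ we have $\omega_3=2<3=\lambda_3$. So $\sqrt2$ cannot be replaced by a number larger than $2$. The hypothesis $J\succeq0$ cannot simply be dropped either: for $n=1$, $b=0$ and $J<0$ we have $\omega_1=\varepsilon_1<\lambda_1$. ◇

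### 3.2 Upper bounds

The exact excitation energies are themselves the positive eigenvalues of an LR problem: the one whose two blocks both equal the restriction of $\mathcal L$ to $\psi^\perp$. We shall see that a projection of this problem onto a pair of subspaces is bounded above by a small perturbation of (1.4).

**Theorem 3.2.** *Suppose that $J\succeq0$, $K\succ0$, $b=0$, and $\eta_i=\varepsilon_i(K^{-1})_{ii}-1\le1$ for all $i$. Then for $1\le k\le n$,*
$$\min\{\lambda_k^2,2\lambda_1^2\}\le\omega_k^2\le\lambda_k^2+\frac32\max_i\varepsilon_i^2\eta_i.$$

*Proof.* Only the second inequality remains to be proved. Write $\langle A\rangle=\psi^{\rm T}A\psi$, and put
$$Y_i=X_iZ_i,\qquad\zeta_i=\langle Z_i\rangle>0,\qquad W=\operatorname{diag}(\zeta_i),\qquad c_i=\sum_jJ_{ij}\langle X_iX_j\rangle.$$
Let $U$ and $V$ have the columns $Y_i\psi$ and $X_i\psi$, respectively. These columns are orthogonal to $\psi$, because $Y_i$ is skew-symmetric and $\psi(-\sigma)=\psi(\sigma)$. Commuting with $\mathcal H$ gives
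$$\mathcal LX_j\psi=\varepsilon_jY_j\psi,\qquad\mathcal LY_j\psi=\Big(\varepsilon_jX_j-Z_j\sum_{l\ne j}J_{jl}X_l\Big)\psi.$$
Skew-symmetric operators have zero expectation. Therefore
$$U^{\rm T}V=W,\qquad V^{\rm T}\mathcal LV=WM\preceq M,\qquad U^{\rm T}\mathcal LU=\operatorname{diag}(\varepsilon_i\zeta_i+c_i)-\big(J_{ij}\langle Z_iZ_j\rangle\big)_{i,j}.$$
The covariance matrix $(\langle Z_iZ_j\rangle-\zeta_i\zeta_j)_{i,j}$ is positive semidefinite. By the Schur product theorem,
$$W^{-1}U^{\rm T}\mathcal LUW^{-1}\preceq K+\operatorname{diag}(\Delta_i),\qquad\Delta_i=\varepsilon_i(\zeta_i^{-1}-1)+c_i\zeta_i^{-2}.\tag{3.4}$$

To bound $\Delta_i$, let $w=(X_i-Y_i)\psi$ and $s=(w^{\rm T}\mathcal Lw)^{1/2}$. The formulas above give
$$s^2=c_i-J_{ii}-2\varepsilon_i(1-\zeta_i),\qquad w^{\rm T}\sum_jJ_{ij}X_j\psi=c_i-J_{ii}\zeta_i\ge c_i-J_{ii}.$$
By Corollary 2.1, $\chi((J\sigma)_i)\le\beta$, where
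$$\beta=(JK^{-1}J)_{ii}=\varepsilon_i\eta_i-J_{ii}.$$
The Cauchy–Schwarz inequality on $\psi^\perp$ now yields
$$s^2+2\varepsilon_i(1-\zeta_i)=c_i-J_{ii}\le s\sqrt\beta.$$
It follows that $s\le\sqrt\beta$, $c_i-J_{ii}\le\beta$ and $2\varepsilon_i(1-\zeta_i)\le\beta/4$. Thus $c_i\le\varepsilon_i\eta_i$ and $\zeta_i\ge1-\eta_i/8\ge7/8$, so that
$$\Delta_i\le\Big(\frac17+\frac{64}{49}\Big)\varepsilon_i\eta_i\le\frac32\varepsilon_i\eta_i.$$

Apply Lemma 2.2 to the pair $(UW^{-1},V)$, and then use (3.4) and monotonicity. This shows that $\omega_k^2$ is at most the $k$th eigenvalue of $M^{1/2}KM^{1/2}+\frac32\operatorname{diag}(\varepsilon_i^2\eta_i)$. □

**Remark 3.2.** Let $\theta<1$ be the largest eigenvalue of $M^{-1}J$. Then $0\le\eta_i\le J_{ii}/(\varepsilon_i(1-\theta))$. At a fixed distance from instability, the error is therefore controlled by the self-interaction alone. Its linear order in $\eta_i$ is optimal: for $n=1$ we have $\omega_1^2-\lambda_1^2=\varepsilon_1^2\eta_1/(1+\eta_1)$. ◇

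The next corollary shows that both the value $\lambda_1$ and the stability threshold are sharp.

**Corollary 3.2.** *Let $J\succeq0$ and $b=0$, with no assumption on $K$. Let $\omega_1^{(N)}$ be the gap of the system with $nN$ sites and matrices $M\otimes I_N$ and $J\otimes\Pi_N$, where every entry of $\Pi_N\in\mathbb R^{N\times N}$ is $1/N$.*

1. *If $K\succ0$, then $\lambda_1\le\omega_1^{(N)}\le\lambda_1+O(1/N)$.*
2. *If $K$ has a negative eigenvalue, then $\omega_1^{(N)}=O(1/N)$.*

*Proof.* 1. The positive LR eigenvalues of the large system are the $\lambda_i$ together with copies of the $\varepsilon_i$. So the smallest is still $\lambda_1$. The numbers $\eta_i$ become $\eta_i/N$. Apply Theorems 3.1 and 3.2.

2. Take a nonnegative product state in which all copies of $X_i$ have mean $x_i$. Its energy is at most $N(\frac14x^{\rm T}Kx+O(|x|^4))$. Hence $E_0\le-cN$ for some $c>0$. Let $f_i$ be the sum of the $N$ copies of $\sigma_i$. The first sum in (1.3) is semidefinite, so $\sum_{i,j}J_{ij}\langle f_if_j\rangle\ge4cN^2$. Thus $\langle f_i^2\rangle\ge c'N^2$ for some $i$, with $c'>0$ independent of $N$. On the other hand, $\langle f_i\rangle=0$ and $\mathcal E(f_i)\le\varepsilon_iN$. □

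### 3.3 Harmonic modes

Now add $d$ oscillators, with positions $q$ and momenta $p$:
$$\widehat{\mathcal H}=\mathcal H+\tfrac12p^{\rm T}M_0p+\tfrac12q^{\rm T}K_0q+\tfrac1{\sqrt2}\sum_{i,l}G_{il}X_iq_l.$$
Here $K_0,M_0$ are real symmetric and $G\in\mathbb R^{n\times d}$. The corresponding LR matrices are
$$\widehat K=\begin{pmatrix}K&G\\ G^{\rm T}&K_0\end{pmatrix},\qquad\widehat M=\begin{pmatrix}M&0\\0&M_0\end{pmatrix}.$$

**Theorem 3.3.** *Suppose that $J\succeq0$, $\widehat K\succ0$ and $\widehat M\succ0$. Let $\widehat\lambda_k$ be the positive LR eigenvalues of $(\widehat K,\widehat M)$, with $\widehat\lambda_k=\infty$ for $k>n+d$. Then the $k$th excitation energy of $\widehat{\mathcal H}$ is at least $\min\{\widehat\lambda_k,\sqrt2\,\widehat\lambda_1\}$.*

*Proof.* See appendix A. □

For $J=0$ this is the multimode Dicke model, and the $\widehat\lambda_k$ are its usual normal-phase frequencies (see [8] for one mode). In that case stability is the only hypothesis.

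## 4 Concluding remarks

For the Hamiltonian (1.3) under (1.5), the LR eigenvalues up to $\sqrt2\lambda_1$ are rigorous lower bounds for the exact excitation energies with the same indices. At zero field and for small self-interaction, they are also accurate, uniformly in the size of the system.

Three questions remain open. First, the best constant in (1.6) lies between $\sqrt2$ and $2$, and we have not determined it. Second, an indefinite or repulsive $J$ is covered only after a diagonal shift, which weakens the bound. Third, we do not treat couplings through two noncommuting observables of the same two-level system. These would make its part of $M$ nondiagonal, and in general they destroy the positivity of the path measure used below.

## A Proofs of Theorems 2.1 and 3.3

**Lemma A.1.** *Let $\phi$ have density $e^{-\Phi}$ on a Euclidean space, where $\Phi$ is smooth and its Hessian form satisfies $\Phi''[y]\ge\langle y,Ay\rangle$ for a constant $A\succ0$. Let $F$ be bounded and $C^1$, with bounded gradient. Then*
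$$\operatorname{Var}F\le\mathbb E\sup_y\big\{2\langle\nabla F,y\rangle-\Phi''[y]\big\},\tag{A.1}$$
$$\operatorname{Var}F\le\sup_{y(\cdot)}\mathbb E\big\{2\langle\nabla F,y\rangle-\Phi''[y]-\langle y-\mathbb Ey,A(y-\mathbb Ey)\rangle\big\},\tag{A.2}$$
*where the second supremum is over bounded vector fields $y(\phi)$.*

*Proof.* Inequality (A.1) is the Brascamp–Lieb inequality [4, Theorem 4.1].

For (A.2), a linear change of variables makes $A=I$. For $h\in C_c^\infty$ put $Lh=-\Delta h+\langle\nabla\Phi,\nabla h\rangle$. These functions are dense in the mean-zero subspace of $L^2(e^{-\Phi})$; see [6]. Hence
$$\operatorname{Var}F=\sup_h\big\{2\mathbb E[F\,Lh]-\mathbb E(Lh)^2\big\}.$$
Integration by parts gives
$$\mathbb E[F\,Lh]=\mathbb E\langle\nabla F,\nabla h\rangle,\qquad\mathbb E(Lh)^2=\mathbb E\,\Phi''[\nabla h]+\sum_j\mathbb E|\nabla\partial_jh|^2.$$
By (A.1), $\mathbb E|\nabla\partial_jh|^2\ge\operatorname{Var}(\partial_jh)$. Take $y=\nabla h$. □

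***Proof* of Theorem 2.1.** We prove versions of (2.2) and (2.3) for an approximate path measure, and then pass to a limit.

*Step 1: the path measure.* Fix $\delta>0$, let $T$ be a multiple of $\delta$, and divide $[0,T]$ into cells of length $\delta$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2([0,T];\mathbb R^n)$. Let $P$ be the orthogonal projection onto the functions that are constant on each cell.

Start with independent stationary Markov chains $\sigma_i(t)\in\{-1,1\}$ that flip at rates $\varepsilon_i/2$, and with Lebesgue measure for $\phi$ in the range of $P$. Give $(\sigma,\phi)$ the probability law whose density is proportional to
$$\exp\big(-\langle\phi,J^{-1}\phi\rangle+\langle\phi+b,\sigma\rangle\big).$$
The marginal density of $\sigma$ is proportional to $\exp(\frac14\langle P\sigma,JP\sigma\rangle+\langle b,\sigma\rangle)$. Given $\sigma$, the cell values of $\phi$ are independent Gaussian vectors with means $\frac12JP\sigma$ and covariance $J/(2\delta)$.

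Given $\phi$, the $\sigma_i$ are independent time-inhomogeneous Markov chains. Put $m_i(t)=\mathbb E[\sigma_i(t)\mid\phi]\in(-1,1)$, and define $v_i(t)$ and $z_i(t)$ as in the theorem.

Drop the index $i$ for a moment. The conditional jump rates out of $\pm1$ are $r_\pm=\frac\varepsilon2\,\ell_t(\mp1)/\ell_t(\pm1)$. Here $\ell_t(s)$ is the expectation of $\exp\int_t^T(\phi+b)\sigma$ for the unweighted chain started from $s$ at time $t$. Consequently
$$r_+r_-=\varepsilon^2/4,\qquad\dot m=r_-(1-m)-r_+(1+m).$$
For $s\le t$, the conditional covariance of $\sigma(s)$ and $\sigma(t)$ is $v(s)^2\exp(-\int_s^t(r_++r_-))$. In symmetric form it is
$$C(s,t)=v(s)v(t)R(s,t),\qquad R(s,t)=\exp\Big(-\Big|\int_s^t\alpha\Big|\Big),\tag{A.3}$$
where
$$\alpha=r_++r_-+\frac{\dot v}v=\frac{r_+}{1-m}+\frac{r_-}{1+m}\ge\frac\varepsilon v\ge\varepsilon.$$
Since $\int R(s,t)\alpha(t)\,dt\le2$, the Schur test gives $\langle y,Ry\rangle\le2\int y^2/\alpha$. Restore the indices, and let $C$ be the direct sum of the operators with kernels $C_i$. Then
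$$\langle y,Cy\rangle\le\sum_i\frac2{\varepsilon_i}\int_0^Tz_i^2y_i^2\,dt.\tag{A.4}$$

Let $e^{-\Phi}$ be the marginal density of $\phi$. By (A.4) and (2.5), for $y$ in the range of $P$,
$$\Phi''[y]=2\langle y,J^{-1}y\rangle-\langle y,Cy\rangle\ge2\langle y,By\rangle,\qquad B=\operatorname{diag}\Big(\frac{\rho_i^2}{\varepsilon_i(1-\rho_i^2)}\Big).\tag{A.5}$$
So Lemma A.1 applies with $A=2B$. Note also that the derivative of $m(t)$ with respect to $\phi$ in the direction $y$ is $(Cy)(t)$.

*Step 2: inequality* (2.2) *holds for each $m(t)$.* Integration by parts shows that $R_i$ is the reproducing kernel of $H^1(0,T)$ with the norm
$$\|w\|_i^2=\frac12\int_0^T\Big(\frac{\dot w^2}{\alpha_i}+\alpha_iw^2\Big)ds+\frac{w(0)^2+w(T)^2}2.$$
Since $\dot w^2/\alpha_i+\rho_i^2\alpha_iw^2\ge\rho_i|(w^2)'|$, $\rho_i<1$ and $\alpha_i\ge\varepsilon_i$,
$$\|w\|_i^2\ge\rho_iw(t)^2+\frac12\varepsilon_i(1-\rho_i^2)\int_0^Tw^2\,ds.$$
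For vector-valued $w$, put $\|w\|^2=\sum_i\|w_i\|_i^2$, and let $vw$ denote the componentwise product. By (2.5),
$$\|w\|^2-\tfrac12\langle vw,J\,vw\rangle\ge\sum_i\rho_iw_i(t)^2.\tag{A.6}$$

Let $Q(\phi)=q(m(t))$. Fix $\phi$ and a direction $y$, and set
$$a_i=v_i(t)\,\partial_iq(m(t)),\qquad w_i=a_iR_i(\cdot,t)+R_i(v_iy_i).$$
The reproducing property gives
$$\|w\|^2=a^{\rm T}w(t)+\langle y,vw\rangle=|a|^2+2\langle\nabla Q,y\rangle+\langle y,Cy\rangle.$$
Therefore
$$\begin{aligned}|a|^2+2\langle\nabla Q,y\rangle-\Phi''[y]&=2a^{\rm T}w(t)+2\langle y,vw\rangle-2\langle y,J^{-1}y\rangle-\|w\|^2\\&\le2a^{\rm T}w(t)+\tfrac12\langle vw,J\,vw\rangle-\|w\|^2\\&\le\sum_ia_i^2/\rho_i,\end{aligned}$$
where the last step uses (A.6). Now (A.1) gives (2.2) for $m(t)$.

*Step 3: the variance of a time integral.* Let $\pi_t$ be the law of $m(t)$. For any law $\pi$ on the cube, let $\mathcal R_f(\pi)$ denote the right-hand side of (2.3). We claim that $F=\int_0^Tf(\sigma(t))\,dt$ satisfies
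$$\operatorname{Var}F\le2\int_0^T\mathcal R_f(\pi_t)\,dt.\tag{A.7}$$

Expand
$$f(\sigma(t))=\sum_S\partial_Sf(m(t))\prod_{i\in S}(\sigma_i(t)-m_i(t)).$$
Given $\phi$, terms with different $S$ are uncorrelated at any two times. Moreover, $\prod_{i\in S}R_i(s,t)\le e^{-\varepsilon_S|s-t|}$. With $h_i(t)=\partial_if(m(t))$, we obtain
$$\operatorname{Var}(F\mid\phi)\le\langle h,Ch\rangle+\sum_{|S|\ge2}\frac2{\varepsilon_S}\int_0^T(v_S\,\partial_Sf)^2\,dt.$$
The expectation of the last sum is the contribution of the sum in (2.3) to (A.7).

Next, $\mathbb E[F\mid\phi]=\int f(m(t))\,dt$ has derivative $\langle h,Cy\rangle$ in the direction $y$. By (A.2) and (A.5), $\mathbb E\langle h,Ch\rangle+\operatorname{Var}\mathbb E[F\mid\phi]$ is at most
$$\sup_{y(\cdot)}\mathbb E\big\{\langle h+y,C(h+y)\rangle-2\langle y,J^{-1}y\rangle-2\langle y-\bar y,B(y-\bar y)\rangle\big\},$$
where $\bar y=\mathbb Ey$. Apply (A.4) to the first term. Split the second term into its mean and fluctuating parts, and apply (2.5) to the latter. The expression is then at most
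$$2\sup_{y(\cdot)}\int_0^T\Big\{\sum_i\frac{\mathbb E[z_i^2(h_i+y_i)^2]}{\varepsilon_i}-\bar y^{\rm T}J^{-1}\bar y-\sum_i\frac{\operatorname{Var}y_i}{\varepsilon_i\gamma_i}\Big\}dt.\tag{A.8}$$

Fix $t$, and put $\xi_i=z_i(h_i+y_i)/\varepsilon_i$ and $u_i=\mathbb E[z_i\xi_i]$. Then
$$z_i^2(h_i+y_i)^2/\varepsilon_i=2g_i\xi_i-\varepsilon_i\xi_i^2+2z_i\xi_iy_i.$$
Also
$$2u^{\rm T}\bar y-\bar y^{\rm T}J^{-1}\bar y\le u^{\rm T}Ju,\qquad2\operatorname{Cov}(z_i\xi_i,y_i)-\frac{\operatorname{Var}y_i}{\varepsilon_i\gamma_i}\le\varepsilon_i\gamma_i\operatorname{Var}(z_i\xi_i).$$
So the integrand in (A.8) is at most the expression (2.4), with $\xi$ a function of $\phi$. Rewrite that expression as
$$\sum_i\mathbb E[2g_i\xi_i-d_i\xi_i^2]+u^{\rm T}\big(J-\operatorname{diag}(\varepsilon_i\gamma_i)\big)u,\qquad d_i=\varepsilon_i(1-\gamma_iz_i^2)>0.\tag{A.9}$$
Replacing $\xi$ by $\mathbb E[\xi\mid m(t)]$ preserves $u$ and does not decrease (A.9). This proves (A.7).

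*Step 4: continuity of $\mathcal R_f$.* By (A.9), the maximizer of $\Psi_f$ has the form
$$\xi_i=(g_i+x_iz_i)/d_i,\qquad x=\big(J-\operatorname{diag}(\varepsilon_i\gamma_i)\big)u.$$
By the concavity bound following (2.5), $x$ lies in a compact set that does not depend on $\pi$. So $\max\Psi_f$ is a maximum, over this set, of a function that is jointly continuous in $(x,\pi)$. Hence $\mathcal R_f$ is continuous on the space of laws on the cube, with the Wasserstein metric. That space is compact, so $\mathcal R_f$ is bounded and uniformly continuous.

*Step 5: the limits $T\to\infty$ and $\delta\to0$.* The marginal weight of $\sigma$, multiplied by $e^{\theta F}$, factors over the cells. Its transfer matrix is
$$\mathcal T_\delta(\theta)_{\sigma\sigma'}=\mathbb E^0_\sigma\Big[\exp\Big(\frac\delta4\bar\sigma^{\rm T}J\bar\sigma+\delta\,b^{\rm T}\bar\sigma+\theta\int_0^\delta f(\sigma(t))\,dt\Big);\ \sigma(\delta)=\sigma'\Big].$$
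Here $\mathbb E^0_\sigma$ refers to the unweighted chain started at $\sigma$, and $\bar\sigma$ is its average over $[0,\delta]$. For real $\theta$ this matrix is symmetric and entrywise positive. Separating paths by their number of jumps gives
$$\mathcal T_\delta(\theta)=I-\delta(\mathcal H-\theta f)+O(\delta^2),$$
uniformly for complex $|\theta|\le1$.

Let $\Lambda_\delta(\theta)$ be the Perron root, continued analytically near $\theta=0$. For fixed $\delta$,
$$\lim_{T\to\infty}\frac{\operatorname{Var}F}T=\delta^{-1}(\log\Lambda_\delta)''(0).$$
As $\delta\to0$, the function $-\delta^{-1}\log\Lambda_\delta(\theta)$ converges, uniformly in a complex neighborhood of $0$, to the eigenvalue of $\mathcal H-\theta f$ that continues $E_0$. By second-order perturbation theory, the second derivative of this eigenvalue at $0$ is $-2\chi(f)$. Therefore
$$\lim_{\delta\to0}\lim_{T\to\infty}\frac{\operatorname{Var}F}{2T}=\chi(f).\tag{A.10}$$
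Likewise, the unit Perron vector $\psi_\delta$ of $\mathcal T_\delta(0)$ tends to $\psi$.

Now fix $\delta$, and let $t$ be a multiple of $\delta$ whose distances to $0$ and $T$ tend to infinity. By the Perron–Frobenius theorem, the law of $\sigma$ on any fixed window of cells around $t$ converges. By the Gaussian description in Step 1, so does the law of $\phi$ on that window.

The covariance bound $C_i(s,t)\le e^{-\varepsilon_i|s-t|}$ holds for every field. So switching off the field $\phi+b$ outside the window changes $m_i(t)$ by at most
$$\int_{\text{outside}}e^{-\varepsilon_i|s-t|}\,|\phi_i(s)+b_i|\,ds.$$
The expectation of this quantity tends to $0$ as the window grows, uniformly in $t$ and $T$. With the outside field switched off, $m(t)$ is a fixed continuous function of the field in the window. Hence $\pi_t$ converges to a law $\pi^\delta$. This law satisfies (2.2) by Step 2, and it satisfies $\mathbb E\,p_m(\sigma)=\psi_\delta(\sigma)^2$.

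For $t\le t'\le t+\delta$ we have $\mathbb E|m(t')-m(t)|\le\mathbb E|\sigma(t')-\sigma(t)|$. The limiting probability of a jump in a given cell is $O(\delta)$, because paths with a jump contribute $O(\delta)$ to $\mathcal T_\delta(0)$. By Step 4,
$$\limsup_{T\to\infty}\frac1T\int_0^T\mathcal R_f(\pi_t)\,dt\le\mathcal R_f(\pi^\delta)+o(1)\qquad(\delta\to0).$$

Finally, let the law of $m$ be a weak limit point of $\pi^\delta$ as $\delta\to0$. It does not depend on $f$. Items 1 and 2 pass to the limit, and item 3 follows from (A.7), (A.10) and Step 4. □

***Proof* of Theorem 3.3.** As before, we may assume $J\succ0$. The substitution $q\to a^{-1/2}M_0^{1/2}q$ changes neither the spectrum of $\widehat{\mathcal H}$ nor the $\widehat\lambda_k$. It turns $M_0$ into $aI$, and makes $K_0=O(a^{-1})$ and $G=O(a^{-1/2})$. Fix $a\ge\sqrt2\,\widehat\lambda_1$ so large that $\widehat J=\widehat M-\widehat K\succ0$.

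Let $A_l$ be the annihilation operator of the $l$th oscillator. Put $\mathcal N_l=A_l^*A_l$, $\mathcal N=\sum_l\mathcal N_l$ and $X_{n+l}=A_l+A_l^*=\sqrt2q_l$. Up to an additive constant,
$$\widehat{\mathcal H}=\frac12\sum_{i\le n}\varepsilon_i(I-Z_i)+a\mathcal N-\frac14\sum_{i,j\le n+d}\widehat J_{ij}X_iX_j-\sum_{i\le n}b_iX_i.\tag{A.11}$$

Replace each oscillator by $N$ two-level systems of energy $a$, and replace $X_{n+l}$ by $N^{-1/2}$ times the sum of their $X$ operators. The result has the form (1.3) and satisfies (1.5). Its positive LR eigenvalues are the $\widehat\lambda_i$ and copies of $a$.

Let $\mathcal H_N$ be its restriction to the vectors that are symmetric within each group of $N$ systems. This invariant subspace contains the ground state. So Theorem 3.1 gives, for large $N$,
$$E_k(\mathcal H_N)-E_0(\mathcal H_N)\ge\min\{\widehat\lambda_k,\sqrt2\,\widehat\lambda_1\}.\tag{A.12}$$

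In the occupation-number basis, $\mathcal H_N$ is (A.11) on the states with all $\mathcal N_l\le N$, with $A_l$ replaced by $(1-\mathcal N_l/N)^{1/2}A_l$ in the definition of $X_{n+l}$. Each matrix entry converges to that of $\widehat{\mathcal H}$, and each occupation number is changed by at most $2$.

For both operators, the $X_i$ commute and $X_{n+l}^2\le4\mathcal N_l+2$. Also $\widehat J\preceq(1-c)\widehat M$ for some $0<c<1$. Hence both operators lie between $ca\mathcal N-c'$ and $a\mathcal N+c'$, with $c'$ independent of $N$. In particular, $\widehat{\mathcal H}$ has discrete spectrum, and finite combinations of basis vectors are a form core for it. The min-max principle then gives
$$\limsup_NE_k(\mathcal H_N)\le E_k(\widehat{\mathcal H}).$$

The ground states of $\mathcal H_N$ have bounded expectation of $\mathcal N$, so they form a precompact set. Along a subsequence on which they and their energies converge, the limit lies in the form domain and satisfies the eigenvalue equation of $\widehat{\mathcal H}$ against every basis vector. It is therefore an eigenvector, and
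$$\liminf_NE_0(\mathcal H_N)\ge E_0(\widehat{\mathcal H}).$$
Letting $N\to\infty$ in (A.12) completes the proof. □

## References

[1] S. Albeverio, Yu. Kondratiev, Yu. Kozitsky, and M. Röckner. Quantum stabilization in anharmonic crystals. *Phys. Rev. Lett.*, 90:170603, 2003.

[2] Z. Bai and R.-C. Li. Minimization principles for the linear response eigenvalue problem I: Theory. *SIAM J. Matrix Anal. Appl.*, 33:1075–1100, 2012. Theorem numbers refer to the preprint of January 28, 2012.

[3] R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 276:2582–2588, 2019.

[4] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22:366–389, 1976.

[5] O. Bohigas, A. M. Lane, and J. Martorell. Sum rules for nuclear collective excitations. *Phys. Rep.*, 51:267–316, 1979.

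[6] D. Cordero-Erausquelin, M. Fradelizi, and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 214:410–427, 2004.

[7] J. Ding, J. Song, and R. Sun. A new correlation inequality for Ising models with external fields. *Probab. Theory Related Fields*, 186:477–492, 2023.

[8] C. Emary and T. Brandes. Chaos and the quantum phase transition in the Dicke model. *Phys. Rev. E*, 67:066203, 2003.

[9] R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*, 182:1035–1051, 2022.

[10] C. Manai and S. Warzel. The spectral gap and low-energy spectrum in mean-field quantum spin systems. arXiv:2302.00465, 2023.

[11] C. Manai and S. Warzel. Correlation inequalities for transversal field models with application to quantum glasses. arXiv:2608.23177, 2026.

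[12] E. Milman. Spectral estimates, contractions and hypercontractivity. *J. Spectr. Theory*, 8:669–714, 2018.

[13] C. Rayudu and J. Takahashi. Spectral gap of Lee–Yang Hamiltonians. arXiv:2607.10765, 2026.

[14] D. J. Rowe. Equations-of-motion method and the extended shell model. *Rev. Mod. Phys.*, 40:153–166, 1968.

[15] R. Seiringer. The excitation spectrum for weakly interacting bosons. *Comm. Math. Phys.*, 306:565–578, 2011.

[16] D. J. Thouless. Vibrational states of nuclei in the random phase approximation. *Nuclear Physics*, 22:78–95, 1961.

[17] D. A. Yarotsky. Perturbations of ground states in weakly interacting quantum spin systems. *J. Math. Phys.*, 45:2134–2152, 2004.
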